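# A computational barrier in dimension three for priors on minimum-infinitely divisible distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely divisible priors on the exponent measure of a minimum-infinitely divisible (min-id) random vector have explicit posteriors in every dimension. This article shows how far such formulas can be turned into algorithms. Consider any prior on $d$-variate min-id laws that gives mass at least $\exp(-\mathrm{poly}(m/\varepsilon))$ to the Kullback–Leibler $\varepsilon$-neighbourhood of every min-id law, or min-id histogram, on a grid with $m$ levels per axis. For $d\ge3$, approximating its posterior predictive survival function to within $1/16$ is NP-hard in the worst case over data sets. For rounded observations, this covers generalized gamma multivariate neutral-to-the-right priors. For exact observations, it holds under randomized reductions for priors on densities and covers kernel-smoothed versions of these priors. The dimension cannot be lowered. Positive bivariate min-id laws on a grid form a convex set in their log cell probabilities, which yields bivariate priors that satisfy the same conditions and admit randomized polynomial-time algorithms.

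**MSC2020:** Primary 62G05; secondary 60G57, 68Q17.

**Keywords:** Bayesian nonparametrics, min-id distribution, infinitely divisible random measure, NP-hardness.

## 1. Introduction

Neutral-to-the-right (NTR) priors [6] are convenient in survival analysis because their posterior can be both written down and evaluated. The cumulative hazard is a completely random measure (CRM). Conditioning tilts its Lévy measure and adds an independent jump at each distinct observation. Brück [4] carried this construction over to random vectors by randomizing the exponent measure $\mu$ in the survival function
$$S(\mathbf x)=\exp\big(-\mu\big((\mathbf x,\boldsymbol\infty]^\complement\big)\big).$$
Such laws are called minimum-infinitely divisible (min-id) [2, 12]. An infinitely divisible exponent measure gives an IDEM prior, and a CRM gives a multivariate NTR prior.

In [4], the posterior of an IDEM prior is derived in every dimension $d$. It is a mixture over partitions of the $nd$ observed coordinates, the hitting scenarios of [7]. A general Markov chain scheme is proposed there as well, without a bound on the number of iterations it needs. Since the number of partitions is superexponential, one may ask whether a better formula, a better sampler or a better prior would give a polynomial-time method.

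We show that for $d\ge3$ none of these can succeed on all data sets, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, as long as the prior spreads its mass over all min-id laws in a weak quantitative sense. It is hard even to approximate one predictive survival probability to within $1/16$. The requirement on the prior is a polynomial version of the usual prior mass condition [10, 13]. Infinite divisibility of the prior is not used, so leaving the IDEM class does not help. For $d=2$, we construct priors that meet the same requirement and have tractable posteriors.

Hardness of approximate inference is known for Bayesian networks [5] and topic models [14]. The closest earlier work is by Tosh and Dasgupta [15], who transfer hardness from maximum likelihood to posterior sampling and apply this to Gaussian mixtures and topic models. We use their device of replicating the data. To our knowledge, the complexity of maximum likelihood over min-id laws has not been determined before, and most of our work goes into this problem. The reduction must take place in dimension three and must move a survival probability by a constant amount. The bivariate result uses logarithmic coordinates, which are familiar from constraints on local odds ratios [3] and from total positivity of the mass function [11]. The latter constraint is convex in every dimension, in contrast to what we find for min-infinite divisibility.

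Our lower bound concerns the worst case, and the hard data sets are far from every min-id law. It does not cover the partially exchangeable models of [4], which charge only product laws, or multivariate NTR priors with unrounded data.

Section 2 introduces the prior mass conditions and gives IDEM priors that satisfy them. Section 3 states the lower bound, Section 4 constructs the hard data sets and Section 5 treats dimension two. All proofs are collected in Section 6, and Section 7 concludes.

## 2. Min-id distributions on grids and prior mass

### 2.1. Min-id distributions on grids

A law $P$ with survival function $S_P$ is min-id if $S_P^r$ is a survival function for all $r>0$. On a finite rectangular grid with largest element $\top$, the Poisson representation of min-id laws [12, Chapter 5] reads as follows. Each cell $b\ne\top$ carries a *shock*, which occurs independently of the others with probability $1-e^{-\mu(b)}$, where $\mu(b)\in[0,\infty]$. The random vector is the componentwise minimum of $\top$ and the shocks that occur. We call the $\mu(b)$ the *masses* of the law and use four standard consequences.

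- **(F1)** Projections and coordinatewise nondecreasing maps preserve the min-id property.
- **(F2)** Conditioning on $\mathbf X\ge c$ deletes the shocks $b\not\ge c$.
- **(F3)** Decreasing events are positively correlated.
- **(F4)** If the masses of $P$ dominate those of $P'$, then $P\ge P(\top)P'$ cell by cell.

For a bivariate law with finite masses, take a cell $(x,y)$ with neither coordinate maximal. Write $p=P(x,y)$, $S=S_P(x,y)$, $G=P(X=x,Y>y)$ and $H=P(X>x,Y=y)$. Then
$$\mu(x,y)=\log\frac{S_P(x-1,y-1)\,S_P(x,y)}{S_P(x-1,y)\,S_P(x,y-1)}=\log\Big(1+\frac{pS-GH}{(S+G)(S+H)}\Big).\tag{1}$$
Conversely, a bivariate law with $P(\top)>0$ is min-id if $pS\ge GH$ at all such cells, because the remaining masses are automatically nonnegative.

From now on, $d$ is fixed and $m\ge2$ is a power of two. Let $\mathcal P_m$ be the set of min-id laws on $\{0,\dots,m-1\}^d$. The *histogram* of such a law spreads the probability of cell $c$ uniformly over the cube $C_c=\prod_i(c_i/m,(c_i+1)/m]$. For a law $P$ on $(0,\infty)^d$, let $P^{[m]}$ be its image under the coordinatewise rounding $x\mapsto\min\{\lceil mx\rceil,m\}-1$. Rounding preserves the min-id property. For passing back to a histogram, we use the following criterion, in which $\partial_J=\prod_{i\in J}\partial/\partial x_i$.

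**Lemma 2.1.** *Let a histogram be supported by a box that is a union of cells, and let its survival function $S$ be positive in the interior of the box. If $(-1)^{|J|}\partial_J\log S\ge0$ inside each of these cells whenever $|J|\ge2$, then the histogram is min-id.*

### 2.2. Two prior mass conditions

Write $\mathrm{KL}(P^*,P)=\int\log(dP^*/dP)\,dP^*$. For rounded data, only the prior $\Pi_m$ induced on $\mathcal P_m$ matters. We allow any family $(\Pi_m)$, whether or not it comes from a single prior.

**Condition 1.** There is a $c_0\ge1$ such that, for all $m$, all $\varepsilon\in(0,1/2]$ and all $P^*\in\mathcal P_m$,
$$\Pi_m\big(P:\mathrm{KL}(P^*,P)\le\varepsilon\big)\ge\exp\big(-(m/\varepsilon)^{c_0}\big).$$

**Condition 2.** The prior $\Pi$ is concentrated on min-id laws on $(0,\infty)^d$ with Lebesgue densities $f_P$. There is a $c_0\ge1$ such that the same bound holds for $\Pi$, for all $m$, all $\varepsilon\in(0,1/2]$ and all min-id laws $P^*$ on $(0,1]^d$ whose density is constant on each $C_c$.

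### 2.3. Examples of IDEM priors

Let $\rho(a)=a^{-1-\varsigma}e^{-a}$ with $\varsigma\in[0,1)$. Let $\upsilon\ge0$ be a function on $(0,\infty)^d$ with infinite integral, which is integrable on every $(\mathbf x,\boldsymbol\infty]^\complement$ and bounded away from zero on $(0,2]^d$. Let $(a_j,b_j)$ be the atoms of a Poisson random measure with intensity $\rho(a)\upsilon(b)\,da\,db$. Denote by $\kappa_{b,h}$ the uniform law on $(b+[-h,h]^d)\cap(0,\infty)^d$.

**Proposition 2.2.**

*(i) The multivariate NTR prior $\mu=\sum_ja_j\delta_{b_j}$ satisfies Condition 1.*

*(ii) If the $h_j$ are independent uniform marks on $(0,1)$, then the IDEM prior $\mu=\sum_ja_j\kappa_{b_j,h_j}$ satisfies Condition 2.*

The prior in (ii) belongs to the class for which [4, Section 5] gives a closed-form posterior. A further example is the uniform distribution $U_m$ on $\mathcal P_m$, that is, normalized Lebesgue measure in the coordinates $(P(c))_{c\ne\top}$.

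**Proposition 2.3.** *Under $U_m$, the masses $\mu(b)$ are independent and exponentially distributed with rates $\lambda_b=m^d-\prod_i(b_i+1)$. Hence each $U_m$ is induced by a multivariate NTR prior. The family $(U_m)$ satisfies Condition 1.*

## 3. Hardness of the posterior in dimension three and above

The quantity to be computed is the posterior predictive survival function
$$\widehat S(\mathbf t)=\mathbb E\big[S_P(\mathbf t)\mid\text{data}\big].$$
For *rounded data*, the input consists of $m$, the cells $c_1,\dots,c_n$ and a point $\mathbf t\in\{-1,\dots,m-1\}^d$. Polynomial time means polynomial in $n+m$.

For *exact data*, the algorithm may request binary digits of $\mathbf X_1,\dots,\mathbf X_n\in(0,1]^d$. Polynomial time means polynomial in $n$ and the length of the dyadic point $\mathbf t$. We require correctness only for Lebesgue-almost all data sets with positive marginal density. Randomized algorithms have to succeed with probability $2/3$.

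**Theorem 3.1.** *Let $d\ge3$.*

*(i) Under Condition 1, computing $\widehat S(\mathbf t)$ from rounded data with additive error at most $1/16$ is NP-hard. A deterministic polynomial-time algorithm would imply $\mathrm P=\mathrm{NP}$, and a randomized one would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) Under Condition 2, no randomized polynomial-time algorithm computes $\widehat S(\mathbf t)$ from exact data with additive error at most $1/16$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The prior is not part of the input, and the algorithm may be tailored to it. The reduction uses only the exponent $c_0$.

**Corollary 3.2.** *Let $d\ge3$.*

*(i) In either setting of Theorem 3.1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time sampler produces, on all admissible inputs, a vector whose survival function is uniformly within $1/20$ of $\widehat S$.*

*(ii) Given rounded data, it is NP-hard to find a law in $\mathcal P_m$ whose log-likelihood is within $1/2$ of the maximum.*

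## 4. A data set that encodes a graph

Let $d=3$, with coordinates $(X,Y,Z)$. Let $\Gamma$ be a graph on $\{1,\dots,N\}$ without isolated vertices, let $\alpha$ be its independence number and let $w\in\{1,\dots,N\}$. In this section and its proofs, $N$ is large and the constants in $O(\cdot)$ are absolute. Let $m$ be the least power of two with $m\ge N+3$, and put
$$\delta=N^{-5},\quad\gamma=N^{-2},\quad\beta=\tfrac1{18},\quad K=576N^{32},\quad(\omega_0,\omega_1,\omega_2)=\big(\tfrac\gamma4,\tfrac{1-\gamma}4,\tfrac34\big).$$
Set $a_{ik}=15/16$ if $ik$ is an edge, and $a_{ik}=2$ otherwise, including for $i=k$. Define a bivariate law $Q_0$ by the following table, where $1\le i,k\le N$.

| $Q_0(x,y)$ | $y=k$ | $y=N+1$ | $y=N+2$ |
|---|---|---|---|
| $x=i$ | $a_{ik}\delta^2$ | $(1-\beta)\delta$ | $\beta\delta$ |
| $x=N+1$ | $\delta$ | remaining mass | $0$ |

Define the trivariate law $W$ by $W(0,0,2)=3/4$ and $W(x,y,z)=\omega_zQ_0(x,y)$ for $z\in\{0,1\}$. The data set $\mathcal D(\Gamma,w)$ consists of

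- $KW(c)$ observations in each cell $c$, which is an integer number;
- one observation in each cell $(i,i,2)$, $1\le i\le N$;
- $w$ observations in the cell $(N+1,N+1,2)$.

Its log-likelihood is
$$\ell(P)=KL(P)+\sum_{i=1}^N\log P(i,i,2)+w\log P(N+1,N+1,2),\qquad L(P)=\sum_cW(c)\log P(c).$$
The survival probability of interest is $T(P)=P(X>N,\,Y>N+1,\,Z>1)$.

The idea is as follows. Under $W$, exactly one of the events $\{X=0\}$ and $\{Z\le1\}$ occurs. The best a min-id law can do is to make them independent. This leaves probability $3/16$ on $\{X\ge1,Z=2\}$, where $W$ has no mass. The min-id property restricts how this probability can be distributed, and the restrictions encode the edges of $\Gamma$. The last $N+w$ observations then choose among the permitted distributions. To make this precise, put
$$L^*=\tfrac34\log\tfrac9{16}+\sum_{c\ne(0,0,2)}W(c)\log\tfrac{W(c)}4,\qquad F(\sigma,\tau)=2-\sigma-\tau+\tfrac32\sigma\tau.$$

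**Lemma 4.1.** *Let $P$ be a min-id law with finite masses on $\{0,\dots,N+1\}\times\{0,\dots,N+2\}\times\{0,1,2\}$. Then $L(P)\le L^*$. If $L(P)\ge L^*-\delta^6$, there are $\sigma_i,\tau_i,\theta\in[0,1]$ such that*

*(a) $\sigma_i\tau_k\ge\frac18-O(\gamma)$ whenever $i$ and $k$ are adjacent;*

*(b) $\sigma_i\theta\ge\frac8{81}-O(\gamma)$ for all $i$;*

*(c) $P(i,i,2)\le\frac3{16}\delta^2\big(F(\sigma_i,\tau_i)+O(\gamma)\big)$ for all $i$;*

*(d) $P(N+1,N+1,2)\le\frac3{16}(1-\theta)(1+O(\gamma))$ and $T(P)=\frac3{16}\theta+O(\gamma)$.*

Next, we construct laws that attain $L^*$. Let $I$ be an independent set, possibly empty. Put $\sigma_i=\frac18+\gamma$ for $i\in I$ and $\sigma_i=1$ otherwise. Choose $\theta\le8/9$ with $\sigma_i\theta\ge\frac19+\frac\gamma2$ for all $i$. Define a law $Q_1$ on the same table as $Q_0$ by
$$Q_1(i,k)=\big(a_{ik}-\sigma_i-\sigma_k+\tfrac32\sigma_i\sigma_k-\tfrac\gamma4\big)\delta^2,\qquad Q_1(N+1,k)=(1-\sigma_k)\delta,$$
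and $Q_1(X=i,Y>N)=(1-\sigma_i)\delta$. The remaining mass goes to $\{X=N+1,Y>N\}$. For each $x$, the mass of $\{X=x,Y>N\}$ is divided between $y=N+1$ and $y=N+2$ in the ratio $(1-\theta):\theta$. Finally, for $x,y\ge1$, set
$$P_{I,\theta}(0,0,z)=\tfrac34\omega_z,\qquad P_{I,\theta}(x,y,z)=\tfrac14\omega_z\cdot\begin{cases}Q_0(x,y),&z=0,1,\\ Q_1(x,y),&z=2.\end{cases}$$

**Lemma 4.2.** *The histogram of $P_{I,\theta}$ is min-id. Moreover, $P_{I,\theta}\in\mathcal P_m$, $L(P_{I,\theta})=L^*$, and $P_{I,\theta}(c)\ge N^{-13}$ for every observed cell $c$.*

The two lemmas show that every law with nearly maximal likelihood reveals how $\alpha$ compares with $w$.

**Proposition 4.3.** *There is an absolute constant $C$ with the following property. For $N\ge C$ and all $\Gamma$ and $w$, there is a law $P^*$ of the form $P_{I,\theta}$ such that every $P\in\mathcal P_m$ with $\ell(P)>\ell(P^*)-1$ satisfies*
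$$T(P)\ge0.148\quad\text{if }\alpha\ge Cw,\qquad\qquad T(P)\le0.021\quad\text{if }w\ge C\alpha.$$

## 5. Tractable priors in dimension two

In dimension two, the min-id constraint becomes convex after a change of variables.

**Lemma 5.1.** *For $d=2$, the set*
$$\mathcal K_m=\big\{(\log P(c))_{c\ne\top}:P\in\mathcal P_m\text{ has no zero cell}\big\}$$
*is convex, and the log-likelihood of any rounded data set is concave on it.*

This shows that the restriction $d\ge3$ is needed in both parts of Theorem 3.1.

**Theorem 5.2.** *Let $d=2$.*

*(i) For the priors $(U_m)$ and rounded data, a randomized algorithm computes $\widehat S(\mathbf t)$ with relative error $\varepsilon$ in time polynomial in $n$, $m$ and $1/\varepsilon$.*

*(ii) Let $\Pi$ choose $m\in\{2,4,8,\dots\}$ with probability proportional to $2^{-m}$ and then take the histogram of $P\sim U_m$. This prior satisfies Condition 2. For exact data, a randomized algorithm computes $\widehat S(\mathbf t)$ with additive error $\varepsilon$ in time polynomial in $n$, $1/\varepsilon$ and the length of $\mathbf t$.*

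In particular, the multivariate NTR priors of Proposition 2.3 are tractable for $d=2$ and NP-hard for every $d\ge3$ when the data are rounded.

## 6. Proofs of results from the main text

### Proof of Lemma 2.1

The sign condition also holds for $|J|=1$. Inside each cell,
$$(-1)^d\partial_{\{1,\dots,d\}}S^r=S^r\sum_{\mathcal J}\prod_{J\in\mathcal J}r(-1)^{|J|}\partial_J\log S\ge0,$$
where $\mathcal J$ runs over the partitions of $\{1,\dots,d\}$. The function $S^r$ is continuous, equals one at the lower corner of the box and vanishes on its upper faces. Its rectangle increments therefore define a probability measure with survival function $S^r$. ∎

### Proof of Proposition 2.2

Here "polynomial" means bounded by a fixed power of $m/\varepsilon$, and constants may depend on the prior. Since $\varepsilon$ can be replaced by a power of $\varepsilon/m$, it suffices to obtain divergence $O(m^d\sqrt\varepsilon)$ for small $\varepsilon$. Only atoms with $b\in E=(0,\infty)^d\setminus(2,\infty)^d$ affect $\mu$ outside $(1,\infty)^d$.

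We start with a small-ball estimate. Take $k$ disjoint sets of atom parameters, each contained in $\{a\ge\xi,\,b\in E\}$ and of intensity at least $\xi$, where $k$ and $1/\xi$ are polynomial. Consider the event that each set contains exactly one atom and that all other atoms with $b\in E$ have total weight at most $\varepsilon$. Choose an inverse polynomial $a_0\le\xi$ such that the atoms with $a<a_0$ and $b\in E$ have expected total weight at most $\varepsilon/2$. The set $\{a\ge a_0,\,b\in E\}$ has intensity $O(1/a_0)$. By independence and Markov's inequality, the event has probability at least
$$\tfrac12\xi^ke^{-O(1/a_0)}\ge\exp(-\mathrm{poly}(m/\varepsilon)).\tag{2}$$

*(i)* Let $\pi_b$ be the shock probabilities of $P^*$, and put $a_b=-\log(1-(1-\varepsilon)\pi_b)\le\log(1/\varepsilon)$. Suppose that
$$\mu(b)\in[a_b,a_b+3\varepsilon]\quad\text{for all }b\ne\top.\tag{3}$$
Then every configuration of shocks has at least $(1-3\varepsilon)^{m^d}$ times its probability under $P^*$, so $\mathrm{KL}(P^*,P)=O(m^d\varepsilon)$. To obtain (3), apply (2) with one atom in each cube $C_b$, of weight in $[a_b+\varepsilon,a_b+2\varepsilon]$.

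*(ii)* Let $P^*$ have density $f^*$, survival function $S^*$ and exponent measure $\mu^*$. Choose $t_i$ with $P^*(X_i>t_i)=\varepsilon$. Modify $\mu^*$ by discarding the points larger than $\mathbf t$ in all coordinates. In the other points, replace each coordinate exceeding $t_i$ by an independent uniform variable on $(1,2)$. The resulting measure $\mu'$ has total mass $-\log S^*(\mathbf t)\le d\log(1/\varepsilon)$. Its min-id law agrees with $P^*$ on $(\mathbf 0,\mathbf t]$.

On the set where $b_i<t_i$ for $i\in J\neq\emptyset$ and $b_i\in(1,2)$ otherwise, $\mu'$ has density
$$(-1)^{|J|}\partial_J\log S^*(b_J,\mathbf t_{J^\complement}).$$
The function $S^*$ is multilinear on each cell, has derivatives bounded by $m^d$ and is at least $\varepsilon^d$ at these points. Hence the density of $\mu'$ has polynomial supremum and Lipschitz constant on each of $O(m^d)$ boxes. The density of $\mu''=\mu'+\varepsilon\,\mathrm{Leb}|_{(0,2)^d}$ therefore has a majorant that is constant on cubes of inverse polynomial side $s$ and has excess mass at most $\varepsilon$.

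Consider one such cube, with centre $b_0$ and height $v\ge\varepsilon$. The measure $a\kappa_{b,h}$ dominates this piece of the majorant if
$$|b-b_0|_\infty\le\zeta,\qquad h-s/2\in[\zeta,2\zeta],\qquad a-v(s+4\zeta)^d\in[0,\zeta].$$
For a small inverse polynomial $\zeta$, these sets are disjoint and the total additional mass is at most $\varepsilon$. Their intensities are inverse polynomial, because $a=O(\log(1/\varepsilon))$ on them.

By (2), with probability $\exp(-\mathrm{poly}(m/\varepsilon))$ we have $\mu\ge\mu''$, and $\mu-\mu'$ has mass $O(\varepsilon)$ outside $(1,\infty)^d$. Requiring that $\mu-\mu'$ produces no Poisson point there gives $f_P\ge e^{-O(\varepsilon)}f^*$ on $(\mathbf 0,\mathbf t]$. Requiring that $\mu$ produces exactly one point there gives $f_P\ge e^{-O(\varepsilon)}\varepsilon^{d+1}$ on $(0,1]^d$. Since $f^*\le m^d$,
$$\mathrm{KL}(P^*,P)\le O(\varepsilon)+d\varepsilon\log(m^d\varepsilon^{-d-1}),$$
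which suffices. ∎

### Proof of Proposition 2.3

Laws with $P(\top)=0$ form a null set. Put $\bar S(c)=P(\mathbf X\ge c)$. By Möbius inversion, $(P(c))_{c\ne\top}$ is an invertible affine function of $(\bar S(c))_{c\ne0}$. Likewise, $\log\bar S(c)=-\sum_{b\not\ge c}\mu(b)$ defines an invertible linear function of the masses. The masses thus have a density on the positive orthant proportional to
$$\prod_c\bar S(c)=\exp\Big(-\sum_b\lambda_b\mu(b)\Big).$$
The CRM with intensity $m^da^{-1}e^{-\lambda_ba}\,da\,d\mathbf x$ on $C_b$, $b\neq\top$, has these cell masses. Adding an independent CRM of infinite total mass on $(1,\infty)^d$, as in Section 2.3, makes the observations finite without changing the rounded law.

Since $1\le\lambda_b\le m^d$, each constraint in (3) has probability at least $\varepsilon^{m^d+1}$. Condition 1 follows. ∎

### Proof of Lemma 4.1

*Step 1: the large part of the data.* We may assume $L(P)>-\infty$. Let $A=\{X=0\}$ and $B=\{Z\le1\}$, and let $W'=W(\cdot\mid B)$. By (F3),
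$$P(0,0,2)\le P(A)P(B^\complement),\qquad P(A^\complement\cap B)\le P(A^\complement)P(B).$$
With $\mathrm{kl}$ denoting the divergence of Bernoulli laws, the first inequality gives
$$L^*-L(P)\ge\mathrm{kl}\big(\tfrac34,P(A)\big)+\mathrm{kl}\big(\tfrac14,P(B)\big)+\tfrac14\log\frac{P(A^\complement)P(B)}{P(A^\complement\cap B)}+\tfrac14\mathrm{KL}\big(W',P(\cdot\mid A^\complement\cap B)\big).$$
All four terms are nonnegative, so $L(P)\le L^*$.

Now let $L^*-L(P)\le\delta^6$. By Pinsker's inequality, $P(A^\complement)=\frac14+O(\delta^3)$, and $P$ is within $\ell^1$-distance $O(\delta^3)$ of $W/4$ on $A^\complement\cap B$. By (F2) and (F3),
$$P(Y=0\mid A^\complement)\le P(Y=0\mid A^\complement\cap B)=O(\delta^3).$$
Hence $\{X,Y\ge1,\,Z=2\}$ has probability $\frac3{16}+O(\delta^3)$.

In this proof, let $Q_1$ be the law of $(X,Y)$ given that event. Put $Q_q=(1-q)Q_0+qQ_1$ and $\theta=Q_1(N+1,N+2)$. This already gives (d).

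Let $R_z$ be the law of $(X,Y)$ given $\{X,Y\ge1,\,Z\ge z\}$. Then
$$\|R_z-Q_{q_z}\|_1=O(\delta^3),\qquad(q_0,q_1,q_2)=\Big(\frac34,\frac3{4-\gamma},1\Big).\tag{4}$$
By (F1) and (F2), the $R_z$ are min-id with masses $\mu_0\ge\mu_1\ge\mu_2\ge0$.

*Step 2: the size of $Q_1$.* For this step only, merge the levels $y=N+1$ and $y=N+2$. The ordering of the masses gives $R_0(\top)\le Q_1(\top)$. By (4),
$$Q_1(\top)\ge Q_0(\top)-O(\delta^3)=1-O(N\delta),$$
and so $R_0(\top)=1-O(N\delta)$. Now (F4) gives $R_0\ge(1-O(N\delta))Q_1$. By (4) again, $Q_1\le(1+O(N\delta))Q_0+O(\delta^3)$ in every merged cell. There are therefore $\sigma_i,\tau_k\in[0,1]$ and $p_{ik}=O(1)$ with $Q_1(i,k)=p_{ik}\delta^2$ and
$$Q_1(X=i,Y>N)=(1-\sigma_i)\delta+O(N\delta^2),\qquad Q_1(N+1,k)=(1-\tau_k)\delta+O(N\delta^2).$$

*Step 3: the cells $(i,k)$.* Apply (1) to $R_z$, with $q=q_z$. Here
$$S=1+O(N\delta),\qquad G=(1-q\sigma_i)\delta+O(N\delta^2),\qquad H=(1-q\tau_k)\delta+O(N\delta^2).$$
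Consequently, $\mu_z(i,k)=\delta^2(\phi_{ik}(q_z)+O(N\delta))$, where
$$\phi_{ik}(q)=(1-q)a_{ik}+qp_{ik}-(1-q\sigma_i)(1-q\tau_k).\tag{5}$$
Note that $N\delta=\gamma^2$, that $q_1-q_0$ is of order $\gamma$ and that $\phi_{ik}''$ is bounded. Thus $\mu_2\ge0$ implies $\phi_{ik}(1)\ge-O(\gamma)$, and $\mu_0\ge\mu_1$ implies $\phi_{ik}'(3/4)\le O(\gamma)$. Written out, these inequalities are
$$(1-\sigma_i)(1-\tau_k)-O(\gamma)\le p_{ik}\le a_{ik}-\sigma_i-\tau_k+\tfrac32\sigma_i\tau_k+O(\gamma).$$
For $i=k$, the upper bound gives (c). Comparing the two bounds gives $\sigma_i\tau_k\ge2(1-a_{ik})-O(\gamma)$, which is (a).

*Step 4: the cells $(i,N+1)$.* Write $Q_1(i,N+2)=b_i\delta$, where $b_i=O(1)$. By (1), again with $q=q_z$,
$$\mu_z(i,N+1)=(1-q\sigma_i)\delta+O(N\delta^2)-\log\Big(1+\frac{((1-q)\beta+qb_i)\delta+O(\delta^3)}{R_z(X>i,\,Y=N+2)}\Big).$$
The denominator is $q\theta+O(N\delta)$. Since $\mu_0\ge0$, the logarithm is $O(\delta)$ for $z=0$, so $\theta$ is bounded below by a positive absolute constant. Hence $\mu_z(i,N+1)=\delta(\psi_i(q_z)+O(N\delta))$, where
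$$\psi_i(q)=1-q\sigma_i-\frac{(1-q)\beta+qb_i}{q\theta},\qquad\psi_i'(q)=-\sigma_i+\frac\beta{q^2\theta}.$$
As in Step 3, $\mu_0\ge\mu_1$ implies $\psi_i'(3/4)\le O(\gamma)$. Since $16\beta/9=8/81$, this is (b). ∎

### Proof of Lemma 4.2

Define $\phi_{ik}$ by (5), with $\tau_k=\sigma_k$ and $p_{ik}=Q_1(i,k)/\delta^2$. Since $I$ is independent, $\sigma_i\sigma_k\ge\frac18+\gamma$ on every edge. For all $i,k$ and $q\in[3/4,1]$, it follows that
$$\phi_{ik}(1)=a_{ik}-1+\tfrac12\sigma_i\sigma_k-\tfrac\gamma4\ge\tfrac\gamma4,\qquad\phi_{ik}'(q)=\big(\tfrac32-2q\big)\sigma_i\sigma_k-\tfrac\gamma4\le-\tfrac\gamma4.\tag{6}$$
In particular $p_{ik}>0$, so $Q_1$ is a probability law. The value of $L$ and the bound on the observed cells follow from the definition. By (F1), it remains to prove that the histogram is min-id.

Rescale so that level $j$ occupies $(j,j+1]$. The histogram is the law of the minimum of two independent vectors. The first equals $(V_1,V_2,\infty)$ with probability $3/4$, where $V_1,V_2$ are independent and uniform on $(0,1)$, and equals $\boldsymbol\infty$ otherwise. It is min-id, because $\log(\frac14+\frac34(1-x)(1-y))$ has a positive mixed derivative on the unit square. The second vector has survival function
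$$\bar\omega(z)\,S_{q(z)}(x,y),\qquad q(z)=\min\Big\{1,\frac3{4\bar\omega(z)}\Big\}.$$
Here $\bar\omega$ and $S_q$ are the survival functions of the histograms of $\omega$ and of $Q_q=(1-q)Q_0+qQ_1$.

The function $q(z)$ is nondecreasing with values in $[3/4,1]$. Put $g=\log S_q$. By Lemma 2.1, it suffices to check in each cell that
$$g_{xq}\ge0,\qquad g_{yq}\ge0,\qquad g_{xyq}\le0,\qquad g_{xy}\big|_{q=1}\ge0.\tag{7}$$
The last two inequalities imply $g_{xy}\ge0$ for all $q$. Within a cell, $S_q(x,y)$ is affine in each of $x$, $y$ and $q$. The error terms in the expansions of $S_q$ below are too, so they keep their order when differentiated.

*Cells $(i,k)$ with $i,k\le N$.* Here $S_q=1+O(N\delta)$ and $\partial_{xy}S_q=((1-q)a_{ik}+qp_{ik})\delta^2$, while
$$-\partial_xS_q=(1-q\sigma_i)\delta+O(N\delta^2),\qquad-\partial_yS_q=(1-q\sigma_k)\delta+O(N\delta^2).$$
Up to errors $O(\gamma^2)$, we obtain
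$$g_{xq}/\delta=\sigma_i,\qquad g_{yq}/\delta=\sigma_k,\qquad g_{xy}/\delta^2=\phi_{ik}(q),\qquad g_{xyq}/\delta^2=\phi_{ik}'(q).$$
Thus (7) follows from (6).

*Cells $(i,N+1)$ with $i\le N$.* Put $u=N+2-y$ and $D=u+q\theta(1-u)\in[1/12,1]$. Then $S_q=D+O(N\delta)$ and
$$-\partial_xS_q=\delta\big[(1-\sigma_i)D+(1-q)\big(\beta(1-u)+\sigma_iu\big)\big].$$
Up to errors $O(\gamma^2)$, differentiation gives
$$\frac{g_{xq}}\delta\ge\beta,\qquad g_{yq}=\frac\theta{D^2},\qquad\frac{g_{xy}}\delta=\frac{(1-q)(q\sigma_i\theta-\beta)}{D^2}.$$
Since $q\sigma_i\theta>\beta$ and $D$ is nondecreasing in $q$,
$$\frac{g_{xyq}}\delta\le\frac{\beta-(2q-1)\sigma_i\theta}{D^2}+O(\gamma^2)\le-\frac\gamma4+O(\gamma^2)<0.$$
At $q=1$, we have exactly $S_1(x,y)=D\,S_1(x,N+1)$, so $g_{xy}=0$. This proves (7).

*The remaining cells.* For $x>N+1$, we have $S_q(x,y)=(N+2-x)S_q(N+1,y)$. Hence $g_{xy}=g_{xq}=0$, and $g_{yq}$ equals its boundary value from the neighbouring cell. The same argument, with the coordinates exchanged, applies for $y>N+2$. In the corner cell, all derivatives in (7) vanish. ∎

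### Proof of Proposition 4.3

If $\alpha\ge Cw$, choose $P^*=P_{I,8/9}$ with $I$ a maximum independent set. Otherwise, choose $P^*=P_{\emptyset,1/9+\gamma}$.

Let $\ell(P)>\ell(P^*)-1$. Truncating the coordinates at $N+1$, $N+2$ and $2$ leaves $T$ unchanged and does not decrease $\ell$. Laws with finite masses are dense, the hypothesis is an open condition and the conclusions are closed conditions. We may therefore assume that $P$ is as in Lemma 4.1.

The last $N+w$ observations contribute at most $0$ to $\ell(P)$, and $-O(N\log N)$ to $\ell(P^*)$. Hence $L^*-L(P)=O(N\log N/K)\le\delta^6$, and (a)–(d) hold. Define
$$V(P)=\sum_{i=1}^N\log\frac{P(i,i,2)}{\frac9{32}\delta^2}+w\log\frac{P(N+1,N+1,2)}{3/16}.$$
Since $L(P)\le L(P^*)$, we have $V(P)>V(P^*)-1$.

Let $F_i=F(\sigma_i,\tau_i)\ge1$ and $I'=\{i:F_i>3/2\}$. With $r_i=\sqrt{\sigma_i\tau_i}$, we have $F_i\le2-2r_i+\frac32r_i^2$, so $r_i<1/3$ on $I'$. For an edge $ik$, applying (a) in both directions gives $r_ir_k\ge\frac18-O(\gamma)>\frac19$. Thus $I'$ is independent and $|I'|\le\alpha$.

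Since $F(\sigma,\tau)\le\max\{2-\sigma,3/2\}$ and $F$ is symmetric, $\sigma_i,\tau_i<1/2$ on $I'$. Since no vertex is isolated, (a) gives $\sigma_i,\tau_i\ge\frac18-O(\gamma)$. On $[0,1/2]^2$, both partial derivatives of $\log F$ lie in $[-1,-1/8]$. Put
$$\Delta=\log\big(\tfrac23F(\tfrac18,\tfrac18)\big)=\log\tfrac{227}{192}\in\big(\tfrac18,1\big),\qquad s=\big(\min_i\sigma_i-\tfrac18\big)_+.$$
Then $\log(\frac23F_i)\le\Delta-s/8+O(\gamma)$ on $I'$, and $\log(\frac23F_i)\le0$ elsewhere. As $\Delta-s/8>0$, (c) and (d) yield
$$V(P)\le\alpha(\Delta-s/8)+w\log(1-\theta)+O(1/N).\tag{8}$$

If $\alpha\ge Cw$, then $V(P^*)=\alpha\Delta-w\log9+O(1/N)$. By (8), $\alpha s/8\le w\log9+2\le5w$, so $s\le40/C$. Now (b) gives
$$\theta\ge\frac{8/81-O(\gamma)}{1/8+40/C}.$$

If $w\ge C\alpha$, then $V(P^*)=w\log\frac89+O(1/N)$. By (8),
$$\log(1-\theta)\ge\log\tfrac89-\frac{\alpha\Delta+2}w\ge\log\tfrac89-\frac3C.$$

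Finally, $T(P)=\frac3{16}\theta+O(\gamma)$, while $\frac3{16}\cdot\frac{64}{81}=\frac4{27}>0.148$ and $\frac3{16}\cdot\frac19=\frac1{48}<0.021$. A sufficiently large $C$ proves the claim. ∎

### Proof of Theorem 3.1

We use the theorem of [1], building on [9], that approximating the independence number of a graph within any fixed constant factor is NP-hard. Adding a vertex adjacent to all others removes isolated vertices without changing $\alpha$.

For $d>3$, place all additional coordinates of the data and of $P^*$ at level $0$, and let $T$ ignore them. The histogram of $P^*$ remains min-id. Projecting a law to its first three coordinates does not decrease the likelihood. Hence Proposition 4.3 remains valid.

Put $\varepsilon=N^{-96}$ and $r=4\lceil(m/\varepsilon)^{c_0}\rceil$. Let $c_1,\dots,c_n$ consist of $r$ copies of $\mathcal D(\Gamma,w)$, so that $n=O(rN^{32})$ is polynomial in $N$.

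*Exact data.* Draw the $\mathbf X_j$ independently and uniformly from the cubes $C_{c_j}$. These cubes are dyadic, so the digits of the $\mathbf X_j$ can be supplied by coin tosses. Let $f^*$ be the density of the histogram of $P^*$, and put
$$\Lambda(P)=\prod_j\frac{f_P(\mathbf X_j)}{f^*(\mathbf X_j)},\qquad\mathcal B=\{P:\ell(P^{[m]})\le\ell(P^*)-1\},\qquad\mathcal N=\{P:\mathrm{KL}(f^*,f_P)\le\varepsilon\}.$$
For $P\in\mathcal B$,
$$\mathbb E\Lambda(P)=\prod_j\frac{P(C_{c_j})}{P^*(c_j)}\le e^{-r}.$$
By Fubini's theorem and Markov's inequality, $\int_{\mathcal B}\Lambda\,d\Pi\le e^{-3r/4}$ with probability at least $1-e^{-r/4}$.

Lemma 4.2 and Condition 2 give $\Pi(\mathcal N)\ge e^{-r/4}$. For $P\in\mathcal N$, Pinsker's inequality gives
$$\int f^*\log_+\frac{f^*}{f_P}\le\varepsilon+\int(f_P-f^*)_+\le2\sqrt\varepsilon.$$
The density of each $\mathbf X_j$ is at most $N^{13}f^*$. Therefore
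$$\Xi=\int\sum_j\log_+\frac{f^*(\mathbf X_j)}{f_P(\mathbf X_j)}\,\Pi(dP\mid\mathcal N)\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le2nN^{13}\sqrt\varepsilon=O(rN^{-3}).$$
So $\Xi\le r/4$ with probability $1-O(N^{-3})$. In that case, Jensen's inequality yields $\int\Lambda\,d\Pi\ge\Pi(\mathcal N)e^{-\Xi}\ge e^{-r/2}$. Altogether, with probability $1-O(N^{-3})$,
$$\Pi(\mathcal B\mid\text{data})\le e^{-r/4}\le10^{-4}.\tag{9}$$

*Rounded data.* Use $c_1,\dots,c_n$ themselves, and replace densities by cell probabilities and Condition 2 by Condition 1. The quantities $\Lambda$ and $\Xi$ are now deterministic, so the same estimates give (9) with certainty.

*The reduction.* In both settings, the posterior mean of $T$ is $\widehat S(\mathbf t)$ for an explicit $\mathbf t$. By (9) and Proposition 4.3, it is at least $0.1475$ if $\alpha\ge Cw$, and at most $0.0215$ if $w\ge C\alpha$. An approximation with error at most $1/16$ exceeds $0.0845$ in the first case and is below $0.0845$ in the second.

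Run the algorithm for $w=1,\dots,N$. If it is randomized, repeat it $O(\log N)$ times on each data set and take the median. Let $\hat w$ be the largest $w$ whose answer exceeds $0.0845$, with $\hat w=0$ if there is none. Then
$$\hat w<C\alpha\qquad\text{and}\qquad\alpha<C(\hat w+1).$$
This holds always in the deterministic rounded case, and with probability $1-O(N^{-2})$ otherwise. Hence $\hat w+1$ approximates $\alpha$ within the factor $C+1$. ∎

### Proof of Corollary 3.2

For (i), a constant number of independent runs of the sampler estimates $\widehat S(\mathbf t)$ within $1/16$ with probability $2/3$. For (ii), an approximate maximizer $P$ for $\mathcal D(\Gamma,w)$ satisfies $\ell(P)>\ell(P^*)-1$. Proposition 4.3 then allows us to use $T(P)$ in the reduction above. ∎

### Proof of Lemma 5.1

Write $v_c=\log P(c)$ for $c\ne\top$. Positivity of $P(\top)$ is the convex condition $\sum_ce^{v_c}<1$. By (1), $P$ is min-id if and only if, at every cell $(x,y)$ with $x,y<m-1$,
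$$\sum_{x'>x}\ \sum_{y'>y}\exp\big(v_{(x,y')}+v_{(x',y)}-v_{(x,y)}\big)+\sum_{c:\ c_1\le x\text{ or }c_2\le y}e^{v_c}\le1.\tag{10}$$
Indeed, the first sum is $GH/p$ and the second is $1-S$. The cell $\top$ occurs in neither sum, so the left side is convex in $v$. For cell counts $(n_c)$, the log-likelihood
$$\sum_{c\ne\top}n_cv_c+n_\top\log\Big(1-\sum_{c\ne\top}e^{v_c}\Big)$$
is concave. ∎

### Proof of Theorem 5.2

We use the volume algorithm of [8]. Suppose that a convex body is given by a weak membership oracle, contains a known ball of constant radius and lies in a known ball of radius $R$. Then its volume can be approximated with relative error $\varepsilon$ and failure probability $\eta$ in randomized time polynomial in the dimension, $R$, $1/\varepsilon$ and $\log(1/\eta)$.

*(i)* For counts $\mathbf n=(n_c)$, put $M_m(\mathbf n)=\int_{\mathcal P_m}\prod_cP(c)^{n_c}\,dP$. The predictive probability of cell $c$ is $M_m(\mathbf n+\mathbf e_c)/M_m(\mathbf n)$, and $\widehat S(\mathbf t)$ is a sum of such ratios. It suffices to approximate
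$$M_m(\mathbf n)=\int_{\mathcal K_m}e^{\lambda(v)}\Big(1-\sum_{c\ne\top}e^{v_c}\Big)^{n_\top}dv,\qquad\lambda(v)=\sum_{c\ne\top}(n_c+1)v_c.$$

On the box where $1/(40m^2)\le P(c)\le1/(10m^2)$ for all $c\ne\top$, the left side of (10) is at most $1/2$, and $P(\top)\ge9/10$. Hence
$$M_m(\mathbf n)\ge(40m^2)^{-n-m^2}.\tag{11}$$
Restricting the integral to $v\ge-R$ removes at most $m^2e^{-R}$. By (11), a polynomial $R$ makes the relative loss at most $\varepsilon$ and retains the box.

On the remaining set, $|\lambda|\le B=(n+m^2)R$. For $k=\lceil2B^2/\varepsilon\rceil$, we have $(1+\lambda/k)^k=e^\lambda(1+O(\varepsilon))$. Up to a factor $1+O(\varepsilon)$, the integral is therefore the volume of the set of $(v,u,u')$ with
$$v\in\mathcal K_m,\quad v\ge-R,\qquad u\in\big[0,1+\lambda(v)/k\big]^k,\qquad u'\in\Big[0,1-\sum_{c\ne\top}e^{v_c}\Big]^{n_\top}.$$
This set is convex by Lemma 5.1. It has polynomial dimension and diameter, and it contains a known cube of side $1/2$. Weak membership is decided by evaluating the defining inequalities to polynomially many digits. The volume algorithm now proves (i).

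*(ii)* For the histogram of a positive bivariate law, $S\,\partial_{xy}S-\partial_xS\,\partial_yS$ is constant on each cell. It equals $m^2(pS-GH)$ in the notation of (1), and it vanishes on cells with a maximal coordinate. By Lemma 2.1, $\Pi$ is concentrated on min-id laws. The divergence between two histograms on the same grid equals that between their cell probabilities, and resolution $m$ has prior probability at least $2^{-m}$. Condition 2 thus follows from Proposition 2.3.

Let $\mathbf n_m$ be the counts of the data at resolution $m$. The marginal likelihood of this resolution is $m^{2n}M_m(\mathbf n_m)/M_m(\mathbf 0)$. It is at most $m^{2n}$, and by (11) it is at least $160^{-n-4}$ for $m=2$. Because of the weights $2^{-m}$, the resolutions above a polynomial in $n$ and $1/\varepsilon$ have total posterior probability at most $\varepsilon$.

For each remaining $m$, part (i) approximates the marginal likelihood and all predictive cell probabilities. Given $m$, the value $\widehat S(\mathbf t)$ is a known nonnegative linear combination of the latter. Averaging over $m$ gives additive error $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

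## 7. Discussion and Outlook

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the prior mass conditions of Section 2 are compatible with worst-case polynomial-time prediction in dimension two and in no higher dimension. The obstruction comes from the min-id likelihood, so removing the hitting scenarios from the posterior formula cannot overcome it. An efficient general method in dimension three has to violate these conditions, restrict the data or give up the min-id constraint.

Several questions remain open. We have not optimized the sample sizes in the reduction, which are polynomials of very high degree. Our results do not address data drawn from a min-id law or the partially exchangeable priors of [4]. In dimension two, the tractable multivariate NTR prior depends on the grid, and we do not claim that the single prior of Theorem 5.2(ii) is an IDEM prior. We do not know whether one fixed bivariate IDEM prior can satisfy Condition 2 and have a polynomial-time posterior.
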